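# A Short Convergence Proof for Global Min-Max Computation in α-Hölder Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

BiDOO, due to Delage, Buffet and Dibangoye, solves min-max problems with α-Hölder payoffs by nesting two runs of Deterministic Optimistic Optimization (DOO). Their main theorem says that it reaches a global ε-optimum in finite time, even when the maximizer's feasible set depends on the minimizer's move. We derive this theorem from a single elementary lemma, which describes DOO when its evaluations are arbitrary real numbers and is applied once for each player. The proof needs neither the continuity of the value function nor a separate analysis of inexact evaluations. It covers pruning, and it drops the convexity of the feasible sets and the shape assumption on cells. It also gives the exact worst-case number of subdivisions on cubes.

## 1 INTRODUCTION

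Min-max problems describe a decision that must hold up against an opponent who observes it, as in robust design or zero-sum Stackelberg games. Without convexity or derivatives, local search gives no global guarantee. A known modulus of continuity does, since finitely many evaluations then control the payoff everywhere. Numerical methods of this kind go back at least to Evtushenko [8, 9].

Delage et al. [6, 7] nest two copies of Munos' DOO [11], with tolerances $\epsilon_1$ and $\epsilon_2$. They claim termination with error at most $\epsilon_1+\epsilon_2$ [6, Section 4], and extend the result to dependent feasible sets [6, Theorem 4.4]. They view the outer run as minimizing the value function $g(x)=\max_y f(x,y)$, which requires three steps:

* (a) proving that $g$ is Hölder, once for fixed feasible sets and again for dependent ones;
* (b) proving that DOO with a stopping rule converges on a Hölder function;
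* (c) extending (b) to inexact evaluations, since the inner run only approximates $g$.

For (b) and (c), they refer to adaptations of Munos' analysis. Detailed treatments of such steps exist for single-level problems. Bachoc et al. [1] study DOO with error certificates, while Bouttier et al. [3] and de Montbrun and Gerchinovitz [5] handle perturbed evaluations in related algorithms. These works, and recently Zhao [13], also obtain instance-dependent bounds, which we do not pursue.

Our starting point is that the number returned by an inner run is the *exact payoff of a feasible pair of moves*. We keep that pair, and never estimate the error of an inner run, except for the run that produces the output. Step (c) then disappears, and step (a) reduces to a single use of the Hölder inequality for $f$.

The ingredients are classical, and our contribution is the way they are combined. The termination inequality is standard in branch and bound [2, 4], and has an analogue in [3]. The covering property in our lemma is Evtushenko's stopping condition [8]. Moving a reply to a nearby feasible point appears, for exact maximizers, in the proof of [6, Theorem 4.4]. Certifying a value by one strategy per player is the principle behind solution trees in game search [10, 12].

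Section 2 fixes the setting and Section 3 proves the lemma. Section 4 deduces the theorem and the complexity bound, and Section 5 compares the proofs. No outside result is used.

## 2 BACKGROUND

*Note:* $\|\cdot\|$ is any norm on $\mathbb R^n\times\mathbb R^p$. We write $\|x\|=\|(x,0)\|$ and $\|y\|=\|(0,y)\|$.

### 2.1 Games and solution concept

**Definition 2.1 (α-Hölder game).** Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^p$ be nonempty compact sets, and let $\alpha\in(0,1]$, $C>0$ and $\lambda\ge0$. The payoff $f:X\times Y\to\mathbb R$ satisfies

$$|f(x,y)-f(x',y')|\le C\,\|(x-x',\,y-y')\|^\alpha. \tag{1}$$

Player min chooses $x\in X$. Player max replies in a nonempty compact set $F(x)\subseteq Y$. The map $F$ is $\lambda$-Lipschitz for the Hausdorff distance, which for compact sets means

$$\forall x,x'\in X,\ \ \forall y'\in F(x'),\ \ \exists y\in F(x):\quad \|y-y'\|\le\lambda\|x-x'\|. \tag{2}$$

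Ordinary zero-sum games are the case $F\equiv Y$, $\lambda=0$.

**Definition 2.2 (ε-optimum).** Let $g(x)=\max_{y\in F(x)}f(x,y)$ and $V=\inf_{x\in X}g(x)$. A point $x\in X$ is an *ε-optimum* if $g(x)\le V+\epsilon$.

### 2.2 Cells and subdivisions

DOO explores a set $Z$ through a *subdivision*, which is a forest whose nodes, called *cells*, are subsets of $Z$. Finitely many roots cover $Z$, and each cell is covered by its finitely many children. Each cell $S$ comes with a representative $z_S\in S$ and a size $\rho(S)\ge\sup_{z\in S}\|z-z_S\|$, for instance its diameter.

**ASSUMPTION 1 (SHRINKING CELLS).** *The largest size of a cell of depth $h$ tends to $0$ as $h\to\infty$.*

Each depth has finitely many cells. Hence, for any $r>0$, only finitely many cells have size at least $r$.

As in [6], the algorithm is supplied with such subdivisions of $X$ and of the sets $F(x)$.

## 3 FINITE-TIME CONVERGENT DOO FOR ARBITRARY LABELS

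### 3.1 What the stopping criterion guarantees

In Algorithm 1, each cell $S$ receives a real *label* $\ell(S)$ when it is first reached. The usual DOO takes $\ell(S)$ to be the objective value at $z_S$. We allow any labels, even ones that depend on the history of the run. Ties are broken arbitrarily.

> **Algorithm 1: DOO$(Z,\ell,c,\eta)$**, where $c,\eta>0$
>
> 1. Let $\mathcal L$ be the set of roots, and label them.
> 2. Let $B$, the *incumbent*, have the least label among all cells labelled so far.
> 3. Let $S^*$ minimize $\ell(S)-c\rho(S)^\alpha$ over $S\in\mathcal L$.
> 4. If $\ell(B)-\eta<\ell(S^*)-c\rho(S^*)^\alpha$, return $B$.
> 5. *Split* $S^*$: replace it in $\mathcal L$ by its children, and label them. Go to line 2.

Line 4 is the criterion of [6, Section 3.1]: the pessimistic bound exceeds the optimistic one by less than $\eta$.

**LEMMA 3.1.** *Whatever the labels, Algorithm 1 only splits cells $S$ with $c\rho(S)^\alpha\ge\eta$, and it stops after finitely many splits. If it returns $B$, then for every $z\in Z$ some labelled cell $S$ satisfies*

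$$\ell(S)-c\|z-z_S\|^\alpha\ \ge\ \ell(B)-\eta. \tag{3}$$

PROOF. When the test of line 4 fails,
$$c\rho(S^*)^\alpha\ \ge\ \eta+\ell(S^*)-\ell(B)\ \ge\ \eta .$$
Only finitely many cells are that large, and none is split twice, so the test eventually succeeds. By line 3, every $S\in\mathcal L$ then satisfies $\ell(S)-c\rho(S)^\alpha>\ell(B)-\eta$. Since $\mathcal L$ always covers $Z$, we can choose $S\in\mathcal L$ containing $z$, and $\|z-z_S\|\le\rho(S)$ gives (3). □

### 3.2 Cubes and simplex spaces

For $Z\subseteq[0,1]^d$ with the sup norm, the *dyadic subdivision* is obtained by repeatedly cutting cubes into $2^d$ equal subcubes. Its cells of depth $h$ are the nonempty intersections of $Z$ with the cubes of side $2^{-h}$. They are given size $2^{-h}$, so Assumption 1 holds.

When $Z$ is the unit simplex, representatives are explicit, as observed in [6, Theorem 3.4]. For a cube $a+[0,s]^d\subseteq[0,1]^d$, put $t=(1-\sum_k a_k)/d$. On this cube the coordinate sum lies between $\sum_k a_k$ and $\sum_k a_k+ds$, so the cube misses the simplex unless $0\le t\le s$. In that case, $a+(t,\dots,t)$ belongs to both.

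## 4 MIN-MAX α-HÖLDER OPTIMIZATION

Algorithm 2 is BiDOO, written so that the replies found by the inner runs have names. The outer constant is any number

$$K\ \ge\ C(1+\lambda)^\alpha .$$

For ordinary games one may thus take $K=C$, as in [6, Algorithm 2].

> **Algorithm 2: BiDOO$(f,\epsilon_1,\epsilon_2)$**
>
> *Outer run.* Run DOO on $X$ with constant $K$ and tolerance $\epsilon_1$. A cell $S$ with representative $x_S$ gets the label $f(x_S,r_S)$, where the reply $r_S\in F(x_S)$ comes from an inner run.
>
> *Inner run for $S$.* Run DOO on $F(x_S)$ with constant $C$ and tolerance $\epsilon_2$. A cell $T$ with representative $y_T$ gets the label $-f(x_S,y_T)$. Let $r_S$ be the representative of the returned cell.
>
> *Optional pruning* [6, Remark 4.2]. If some $f(x_S,y_T)$ strictly exceeds an existing outer label, the inner run may stop at once with $r_S=y_T$.
>
> *Output.* If the outer run returns $B$, output $\hat x=x_B$ and $v=f(x_B,r_B)$.

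**THEOREM 4.1 (CONVERGENCE OF BiDOO).** *For every α-Hölder game and all $\epsilon_1,\epsilon_2>0$, BiDOO stops in finite time, with or without pruning, and*

$$v-\epsilon_1\ \le\ V\ \le\ g(\hat x)\ \le\ v+\epsilon_2 .$$

*In particular, $\hat x$ is an $(\epsilon_1+\epsilon_2)$-optimum and $|v-V|\le\max(\epsilon_1,\epsilon_2)$.*

PROOF. By Lemma 3.1, every inner run stops, and the outer run calls finitely many of them.

*Player max can secure $v-\epsilon_1$.* Given $x\in X$, let $S$ be the cell provided by (3) for the outer run. By (2), some $y\in F(x)$ lies within $\lambda\|x-x_S\|$ of $r_S$. Then $(x,y)$ lies within $(1+\lambda)\|x-x_S\|$ of $(x_S,r_S)$, so (1) and (3) give
$$g(x)\ \ge\ f(x,y)\ \ge\ f(x_S,r_S)-K\|x-x_S\|^\alpha\ \ge\ v-\epsilon_1 .$$

*Player min concedes at most $v+\epsilon_2$ by playing $\hat x$.* The inner run for $B$ was not pruned, because $B$ has the least outer label. That run returned a cell with label $-v$. Given $y\in F(\hat x)$, let $T$ be the cell provided by (3) for that run. Then (1) and (3) give
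$$f(\hat x,y)\ \le\ f(\hat x,y_T)+C\|y-y_T\|^\alpha\ \le\ v+\epsilon_2 . \qquad\square$$

*Remark 4.2 (The other player).* When $F\equiv Y$, applying the theorem to $(y,x)\mapsto-f(x,y)$ gives an $(\epsilon_1+\epsilon_2)$-optimal max-min strategy.

*Remark 4.3 (Choice of incumbent).* We return the best point encountered, as in [6, Section 2.2]. Without pruning, one may instead choose $B$ among the current cells $\mathcal L$, as in [6, Definition 3.1]. The proofs are unchanged, since Lemma 3.1 only uses $\ell(B)\le\ell(S^*)$.

### 4.1 Complexity analysis

Lemma 3.1 also counts the splits. With sums over integers $h$, set

$$N_1=\sum_{0\le h\le\frac1\alpha\log_2(K/\epsilon_1)}2^{nh},\qquad N_2=\sum_{0\le h\le\frac1\alpha\log_2(C/\epsilon_2)}2^{ph}.$$

**THEOREM 4.4 (WORST-CASE COMPLEXITY).** *Let $X\subseteq[0,1]^n$ and $Y\subseteq[0,1]^p$, with the sup norm and dyadic subdivisions. Then BiDOO performs at most*
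$$N_1+(1+2^nN_1)\,N_2$$
*splits. Equality holds when $f\equiv0$, $X=[0,1]^n$ and $F\equiv Y=[0,1]^p$.*

PROOF. In dimension $d$ there are at most $2^{dh}$ cells of depth $h$. By Lemma 3.1, they can be split only if $c\,2^{-\alpha h}\ge\eta$. The outer run therefore makes at most $N_1$ splits and labels at most $1+2^nN_1$ cells. Each of these labels costs at most $N_2$ inner splits.

If $f\equiv0$, pruning never occurs, and a run stops only when every $S\in\mathcal L$ has $c\rho(S)^\alpha<\eta$. Every cell with $c\rho(S)^\alpha\ge\eta$ has then been split. On full cubes, all the counts above are thus attained. □

*Remark 4.5.* The bound printed in [6, Theorem 4.3] is a product of two such sums, without the factor $1/\alpha$ in their ranges. It has order $\epsilon^{-(n+p)}$. For $\epsilon_1=\epsilon_2=\epsilon/2$, the equality case above has order $\epsilon^{-(n+p)/\alpha}$. The printed bound therefore needs correcting when $\alpha<1$.

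### 4.2 Games with dependent feasible sets

Theorem 4.4 of [6] assumes that $F$ is $\lambda$-Lipschitz with compact *convex* values. It is thus a special case of Theorem 4.1, and it only remains to compare the outer constants.

The first observation in its proof, together with its inequality (15), leads to the margin $C(1+\lambda)\rho^\alpha$ on a cell of size $\rho$. Keeping the exponent on $\lambda$ in that inequality gives $C(1+\lambda^\alpha)\rho^\alpha$. Theorem 4.1 covers both, because
$$(1+\lambda)^\alpha\le\min(1+\lambda,\ 1+\lambda^\alpha).$$
For the sup norm, the distance from $(x,y)$ to $(x_S,r_S)$ in our proof is at most $\max(1,\lambda)\|x-x_S\|$. Hence even $K=C\max(1,\lambda)^\alpha$ suffices.

The last display of the proof in [6] omits $\lambda$, but the margin must depend on it. To see this, take $X=Y=[-1,1]$, $f(x,y)=y$ and $F(x)=\{\varphi(x)\}$. A terminating run on $\varphi\equiv0$ visits finitely many points $x$. Some other Lipschitz function $\varphi:X\to[-1,0]$ vanishes at all of them and equals $-1$ somewhere else. A run that ignores $\lambda$ returns the same point for this function, with error $1$.

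## 5 DISCUSSION

One could shorten the argument of [6] by using the branch-and-bound termination argument [2, 4] and a certificate lemma for inexact evaluations in the style of [5]. That proof would still establish a modulus of continuity for $g$ and carry evaluation errors through the outer bounds. It would also have to accommodate pruned evaluations, whose errors need not be below $\epsilon_2$.

In the proof of Theorem 4.1, the lower bound uses only the *feasibility* of the replies, and the upper bound uses the *accuracy of one* reply. This is why pruning takes a single sentence, and why fixed and dependent feasible sets need no separate treatment. Our comparison is with [6] and the single-level analyses cited above, as we have not examined the full texts of [7] and [9].

The argument even applies to some games in which step (a) fails. If $g$ has a minimizer $x^*$, the lower bound is only needed at $x^*$, so (2) is only needed for $x=x^*$. This parallels Munos' assumption of smoothness around an optimum [11]. For example, let $X=Y=[0,1]$ and $f(x,y)=y$, with $F(x)=\{0\}$ for $x<1/2$ and $F(x)=[0,1]$ otherwise. Then (2) holds at $x^*=0$ with $\lambda=2$. The proof applies, although $g$ jumps from $0$ to $1$.

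## 6 CONCLUSION

The convergence of BiDOO follows from one property of DOO's stopping test, valid for arbitrary labels. Applied to the outer run, it gives player max a good reply to every move. Applied to one inner run, it certifies the move of player min. This proves the theorem of Delage et al. in full, including dependent feasible sets and pruning, under weaker hypotheses.
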